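# Spike trains of a two-layer neural model in a diffusive regime: sharp thresholds for the size of the second layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Erny, a first layer of $N$ neurons drives a second layer through synaptic weights $U/\sqrt N$, where $U$ is centered. Its diffusion limit describes any fixed number of second-layer neurons. We ask how many of them it can describe at once. Assume that $U$ has all exponential moments and that the spike rates satisfy regularity conditions met by logistic functions. We prove that, on a bounded time interval, the joint law of $K$ spike trains lies within total variation distance
$$C\big(|\mathbb E U^3|\sqrt{K/N}+K^{3/4}/N\big)$$
of its diffusion approximation. The weights may be discrete. If the second-layer rate has a positive derivative, the resulting condition on $K$ is also necessary: the distance vanishes if and only if $K=o(N)$ when $\mathbb EU^3\ne0$, and if and only if $K=o(N^{4/3})$ when $\mathbb EU^3=0$. It tends to one when $K$ is of larger order than these thresholds. The upper bound combines a Trotter–Kato formula with an energy estimate. The lower bound uses only pooled spike counts.

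## 1 Introduction

### 1.1 Model

We consider the model of Erny [5], with $K$ neurons in the second layer instead of one. Let $\alpha_1,\alpha_2>0$ be leakage rates, $f_1,f_2$ spike rate functions, and $\nu$ a centered probability measure on $\mathbb R$. Let $\pi$ be a Poisson measure with intensity $N\,ds\,dz\,d\nu(u)$. The averaged potential $X^N$ of the first layer and the input $M^N$ that it emits solve
$$
\begin{aligned}
dM^N_t&=\frac1{\sqrt N}\int u\,\mathbf 1_{\{z\le f_1(X^N_{t-})\}}\,d\pi(t,z,u),\\
dX^N_t&=-\alpha_1X^N_t\,dt+dM^N_t-\frac{X^N_{t-}}N\int \mathbf 1_{\{z\le f_1(X^N_{t-})\}}\,d\pi(t,z,u).
\end{aligned}\tag{1.1}
$$
Let $\pi^1,\pi^2,\dots$ be Poisson measures on $\mathbb R_+^2$ with Lebesgue intensity, independent of each other and of $\pi$. Neuron $i\le K$ of the second layer has potential $Y^{N,i}$ and spike train $S^{N,i}$, where
$$
dY^{N,i}_t=-\alpha_2Y^{N,i}_t\,dt+dM^N_t-Y^{N,i}_{t-}\,dS^{N,i}_t,\qquad
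S^{N,i}_t=\int_{[0,t]\times\mathbb R_+}\mathbf 1_{\{z\le f_2(Y^{N,i}_{s-})\}}\,d\pi^i(s,z).\tag{1.2}
$$
In the limit model, (1.1) is replaced by
$$
d\bar M_t=\sigma\sqrt{f_1(\bar X_t)}\,dW_t,\qquad d\bar X_t=-\big(\alpha_1+f_1(\bar X_t)\big)\bar X_t\,dt+d\bar M_t.\tag{1.3}
$$
Here $\sigma^2$ is the variance of $\nu$, and $W$ is a Brownian motion independent of the $\pi^i$. The pairs $(\bar Y^i,\bar S^i)$ solve (1.2) with input $\bar M$. In both models the first layer starts from a fixed $x_0$, and each second-layer neuron starts from a fixed $y_0$.

For $K=1$, Erny proves that expectations of $C^3_b$ functions of the potentials at a given time differ by $O(N^{-1/2})$ between the two models. He points out that this extends to several second-layer neurons as long as their number does not depend on $N$. We determine how fast this number may grow. Fix $T>0$ and set
$$
d_T(N,K)=d_{TV}\Big(\mathcal L\big((S^{N,i}_t)_{i\le K,\,t\le T}\big),\ \mathcal L\big((\bar S^{i}_t)_{i\le K,\,t\le T}\big)\Big).
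$$

### 1.2 Biological motivation

In [5] the layers represent the visual areas V1 and V2. Both are large populations, so it is natural to take $K$ of order $N$. The spike trains are what the second layer transmits and what is usually recorded. When $d_T(N,K)$ is small, no statistic of these trains can distinguish the finite first layer from its diffusion limit.

For $K$ of order $N$, the answer depends on how excitation and inhibition are balanced. With symmetric weights, the diffusion limit describes the whole second layer. If frequent weak excitation is balanced by rare strong inhibition, as for $\nu=\frac45\delta_1+\frac15\delta_{-4}$, an error persists as $N\to\infty$. These conclusions concern the idealized model in which all second-layer neurons receive the same input.

### 1.3 Mathematical techniques

The rates of [5, 6] come from the Trotter–Kato formula and bounds on derivatives of the limit semigroup. Pathwise rates for a related recurrent network are obtained in [7]. One could try to compare spike trains through a coupling of the inputs with uniform error $e_N$, at a cost of order $\sqrt K e_N$. Since $e_N$ cannot be of smaller order than the jumps, that route stops at $K=o(N)$ at best. Bally and Qin [2] use Malliavin calculus to compare a jump equation with its Gaussian approximation in total variation, at a single time.

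The closest result that we know is due to Carpentier, Duval and Mariucci [4]. They compare $n$ independent increments of a Lévy process, observed directly at step $\Delta$, with Gaussian increments. For unit variance, the leading terms of their bound are
$$|\mu_3|\sqrt{n/\Delta}+\mu_4\sqrt n/\Delta,$$
where $\mu_j$ are the moments of the Lévy measure. They prove sharpness with tests that use third and fourth moments.

It is also known from high-frequency statistics that $K$ noisy samples resolve a diffusion down to the time scale $K^{-1/2}$ [9, 13]. Substituting $n=1/\Delta=\sqrt K$ above gives exactly our two terms. The theorem of [4] does not apply, however. Our input is hidden, its increments are dependent, and resets make a spike depend on the input at distant times. Moreover, for pure jump processes, its hypothesis on the characteristic function excludes finitely supported jump laws.

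Our upper bound has three ingredients.

- We generate the spike trains *exactly* from about $K$ noisy samples of the input. This removes the memory created by the resets. The construction is in the spirit of Bernoulli factories [11] and uses the classical inversion of Laplace noise by a differential operator.
- We bound derivatives of the limit semigroup by the conditional variance produced during a time $K^{-1/2}$. The method is that of Bismut [3] and of coupling by change of measure [1].
- We sum these variances under the law of the *jump* process, by applying the Trotter–Kato formula a second time, to a square. This gains a factor $K^{-1/4}$ over uniform derivative bounds, which would only reach $K=o(N^{2/3})$ and $K=o(N)$ respectively.

For the lower bound we adapt the moment tests of [4] to differences of binned spike counts. This is a form of pre-averaging [10]. Cumulants of pooled counts are also used in [14] to detect higher-order correlations between neurons.

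### 1.4 Notation

- We put $m_j=\int u^j\,d\nu(u)$ and $\varsigma=\sigma\sqrt{f_1}$.
- We use $d_{TV}(P,P')=\sup_E|P(E)-P'(E)|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.
- For a multi-index $k$, the symbols $|k|$, $k!$ and $\partial^k$ have their usual meaning.
- Constants $C$ may change from line to line. Unless otherwise stated, they depend only on $T,x_0,y_0,\alpha_1,\alpha_2,f_1,f_2,\nu$.
- We drop the superscript $N$ and the bar in statements that hold for both models.

### 1.5 Assumptions and main results

**Assumptions 1.1.**

1. The functions $f_1,f_2$ are positive, bounded and smooth, and $|f_i^{(j)}|\le C_jf_i$ for all $j\ge1$ and $i=1,2$.
2. The derivatives of order at least one of $x\mapsto xf_1(x)$ are bounded.
3. The measure $\nu$ is centered, $\sigma^2>0$, and $\int e^{c|u|}\,d\nu(u)<\infty$ for every $c$.

These conditions are stronger than those of [5]. They hold for logistic rates with Gaussian or bounded weights, which includes the example simulated there. Condition 1 implies that $\varsigma$ and its derivatives are bounded, and that $1/\varsigma$ and its derivatives grow at most exponentially.

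**Theorem 1.2.** *Under Assumptions 1.1, for all $N,K\ge1$,*
$$
d_T(N,K)\le C\Big(|m_3|\sqrt{\frac KN}+\frac{K^{3/4}}N\Big).
$$

Define
$$
K_N^*=N\ \text{ if }m_3\neq0,\qquad K_N^*=N^{4/3}\ \text{ if }m_3=0 .
$$

**Theorem 1.3.** *Suppose that Assumptions 1.1 hold and that $f_2'>0$ everywhere. Let $(K_N)$ be a sequence of positive integers. As $N\to\infty$:*

1. *if $K_N/K_N^*\to0$, then $d_T(N,K_N)\to0$;*
2. *if $\liminf K_N/K_N^*>0$, then $\liminf d_T(N,K_N)>0$;*
3. *if $K_N/K_N^*\to\infty$, then $d_T(N,K_N)\to1$.*

*Moreover, $d_T(N,K_N)\to0$ holds only if $K_N=o(K_N^*)$.*

**Remark 1.4.** The lower bounds need some condition on $f_2$, since $d_T=0$ when $f_2$ is constant. Theorem 1.3 identifies the threshold exactly. We do not claim a matching lower bound for the speed of convergence below it.

## 2 Proof of Theorem 1.2

Section 2.1 reduces the theorem to a statement about noisy samples of the input. Section 2.2 bounds the derivatives of the corresponding limit semigroup. Section 2.3 compares the generators, and Section 2.4 concludes with the energy estimate.

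### 2.1 From spike trains to noisy samples

Let $V_t=\int_0^te^{-\alpha_2(t-s)}dM_s$. By (1.2),
$$
Y^i_t=\begin{cases}V_t-e^{-\alpha_2(t-s)}V_s&\text{if $s$ is the last spike of neuron $i$ in }(0,t],\\ V_t+e^{-\alpha_2t}y_0&\text{if there is no such spike.}\end{cases}\tag{2.1}
$$

Let $\xi$ be a sum of five independent variables with density $(2\theta)^{-1}e^{-|x|/\theta}$. Its characteristic function is $(1+\theta^2\omega^2)^{-5}$, so its density $\rho$ is $C^8$. Also, $\rho(x)e^{|x|/\theta}$ is a polynomial of degree four in $|x|$ with positive coefficients. Hence $\psi=\log\rho$ has bounded derivatives of orders $1$ to $8$, and $\mathbb E\psi'(\xi)=0$.

For $c\in[0,1]$, put
$$
g_c=(1-\theta^2\partial^2)^5(1-c^2\theta^2\partial^2)^5f_2 .
$$
The operator $1-\theta^2\partial^2$ inverts convolution with the Laplace density above. Thus, if $\xi'$ is an independent copy of $\xi$,
$$
\mathbb E\,g_c(y+\xi-c\xi')=f_2(y).\tag{2.2}
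$$
For $\theta\le1$, Assumptions 1.1 give $|g_c-f_2|\le C\theta^2f_2$. We fix $\theta$ so small that $0\le g_c\le\Lambda:=2\|f_2\|_\infty$ for all $c\in[0,1]$.

Let $\mathbf t=(t_1,\dots,t_n)$ be a family of times in $(0,T]$, with repetitions allowed. Given independent copies $\xi_i$ of $\xi$, independent of the input, set
$$
\Delta_N(\mathbf t)=d_{TV}\Big(\mathcal L\big((V^N_{t_i}+\xi_i)_{i\le n}\big),\ \mathcal L\big((\bar V_{t_i}+\xi_i)_{i\le n}\big)\Big).
$$
For $\delta\in(0,1]$, we call $\mathbf t$ *$\delta$-sparse* if every interval of length $\delta$ contains at most $1/\delta$ of the $t_i$, counted with multiplicity. In that case $n\le C\delta^{-2}$.

**Lemma 2.1.** *For each $K$ there are a random $\delta\in(0,1]$ and a random $\delta$-sparse family $\mathbf t$ such that $\mathbb E\delta^{-2}\le CK$ and $d_T(N,K)\le\mathbb E\Delta_N(\mathbf t)$.*

*Proof.* For $i\le K$, let $\tau_{i,1}<\dots<\tau_{i,J_i}$ be the points of independent Poisson processes of rate $\Lambda$ on $(0,T]$, independent of $V$. Almost surely, $V$ is continuous at these points. The second layer does not act on the first. So, given $V$, the trains are independent, and train $i$ is obtained by accepting each successive $\tau_{i,k}$ with probability $f_2(Y^i_{\tau_{i,k}-})/\Lambda$.

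Let $\mathbf t$ contain each $\tau_{i,j}$ repeated $J_i$ times, and write the samples as
$$Z_{i,j,k}=V_{\tau_{i,j}}+\xi_{i,j,k},\qquad 1\le j,k\le J_i.$$
Consider the following acceptance rule. If $\tau_{i,j}$ is the last accepted point before $\tau_{i,k}$, accept $\tau_{i,k}$ with probability
$$
\Lambda^{-1}g_c(Z_{i,k,k}-cZ_{i,j,k}),\qquad c=e^{-\alpha_2(\tau_{i,k}-\tau_{i,j})}.
$$
If no point has yet been accepted, use the probability $\Lambda^{-1}g_0(Z_{i,k,k}+e^{-\alpha_2\tau_{i,k}}y_0)$.

Each decision uses fresh noise variables. By (2.1) and (2.2), its acceptance probability given $V$, the points and the earlier decisions is $f_2(Y^i_{\tau_{i,k}-})/\Lambda$. The rule therefore produces trains with the correct law. It is the same in both models and sees $V$ only through the samples. Hence $d_T(N,K)\le\mathbb E\Delta_N(\mathbf t)$.

Cover $(0,T]$ by at most $C\sqrt K$ consecutive half-open cells of length $K^{-1/2}$. Let $n_l$ count the members of $\mathbf t$ in cell $l$, and put $\delta^{-1}=\sqrt K+2\max_ln_l$. An interval of length $\delta$ meets at most two cells, so $\mathbf t$ is $\delta$-sparse.

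Each $n_l$ is a sum of $K$ independent variables whose first two moments are at most $\mathbb E[J_1^4]K^{-1/2}/T$. Thus $\mathbb En_l+\operatorname{Var}n_l\le C\sqrt K$, and
$$
\mathbb E\max_ln_l^2\le2\max_l(\mathbb En_l)^2+2\sum_l\operatorname{Var}n_l\le CK.\qquad\square
$$

By Jensen's inequality, Theorem 1.2 follows from Lemma 2.1 and the next result.

**Proposition 2.2.** *For every deterministic $\delta$-sparse family $\mathbf t$,*
$$
\Delta_N(\mathbf t)\le C\varepsilon,\qquad\text{where }\ \varepsilon:=|m_3|N^{-1/2}\delta^{-1}+N^{-1}\delta^{-3/2}.
$$

### 2.2 Regularity of the limit semigroup

Fix a $\delta$-sparse family $\mathbf t$ and a smooth function $F:\mathbb R^n\to[0,1]$ with bounded derivatives. Such functions suffice to compute a total variation distance. The constants $C$ below do not depend on $F$, $\mathbf t$ or $\delta$.

We use the coordinates $(v,q)$, where $q=x-v$. In the limit model,
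$$
dV=-\alpha_2V\,dt+\varsigma(V+Q)\,dW,\qquad dQ=\Gamma(V,Q)\,dt,\tag{2.3}
$$
where $\Gamma(v,q)=\alpha_2v-\alpha_1x-xf_1(x)$. All derivatives of order at least one of these coefficients are bounded.

Let $Z_i=V_{t_i}+\xi_i$. In each model, $\Xi_t=((Z_i)_{t_i\le t},V_t,Q_t)$ is an inhomogeneous Markov process. Write $\bar P_{t,s}$ for its transition operators in the limit model. Define $G_t=\bar P_{t,T}F$ for $t\le T$ and $G_t=F$ for $t\ge T$. Then put
$$
H_{t,s}=\bar P_{t,s}(G_s^2),\qquad D_t=H_{t,t+\delta}-G_t^2 .
$$
Thus $D_t$ is the conditional variance of $G_{t+\delta}(\bar\Xi_{t+\delta})$ given the state at time $t$.

**Proposition 2.3.** *Let $0\le t<T$ and $t\le s\le t+\delta$, and let $\Psi$ be $G_t$ or $H_{t,s}$. At every state $(z,v,q)$, with $x=v+q$,*
$$
|\partial_v^j\partial_q^l\Psi|\le Ce^{C|x|}\delta^{-(j+l)/2}\qquad(j+l\le6),\tag{2.4}
$$
$$
|\partial_v^j\Psi|\le Ce^{C|x|}\delta^{-(j-1)/2}\Big(1+\sqrt{D_t/\delta}\Big)\qquad(1\le j\le6).\tag{2.5}
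$$

*Proof.* Let $T'=T+1$. Let $(V,Q)$ solve (2.3) on $[t,T']$ starting from $(v,q)$, and put $X=V+Q$. Let $\mathcal F_r$ be generated by $W$ and by the sampling noises up to time $r$. We abbreviate $F(z,(Z_i)_{t_i>t})$ to $F$.

*Step 1. A change of measure that shifts the initial state.* Put $\lambda_r=(1-(r-t)/\delta)_+$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y$ on $[-1,1]$. For $h=(h_1,h_2)$, let $(V^h,Q^h)$ start from $(v+h_1,q+h_2)$ and solve (2.3) with $dW$ replaced by $dW+\beta^h\,dr$. The feedback $\beta^h$ is defined by
$$
X^h=V^h+Q^h,\qquad U^h=V^h-V,\qquad R^h=U^h-h_1\lambda,
$$
$$
c^h=h_1\lambda'+\alpha_2U^h-\delta^{-1}R^h,\qquad \beta^h=\chi\big(c^h/\varsigma(X^h)\big).
$$
Let $L^h_r=\exp\ell^h_{t,r}$, where
$$
\ell^h_{r_1,r_2}=-\int_{r_1}^{r_2}\beta^h\,dW-\frac12\int_{r_1}^{r_2}(\beta^h)^2dr+\sum_{r_1<t_i\le r_2}\big[\psi(\xi_i-U^h_{t_i})-\psi(\xi_i)\big].\tag{2.6}
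$$

The process $\beta^h$ is bounded, and $\beta^h$ and $U^h$ depend only on $W$. Under $L^h_{T'}\mathbb P$, therefore, $W+\int\beta^h\,dr$ is a Brownian motion. Under the same measure, the variables $\xi_i-U^h_{t_i}$ are independent with density $\rho$, and they are independent of $W$. Since $Z_i=V^h_{t_i}+(\xi_i-U^h_{t_i})$, we obtain
$$
G_t(z,v+h_1,q+h_2)=\mathbb E[FL^h_{T'}].\tag{2.7}
$$

Likewise, the value of $G_s$ at the shifted state at time $s$ is $\mathbb E[FL^h_{T'}/L^h_s\mid\mathcal F_s]$. Take a second copy of the construction, marked with a tilde. It uses the same Brownian motion and noises up to time $s$ inclusive, and independent ones afterwards. Then
$$
H_{t,s}(z,v+h_1,q+h_2)=\mathbb E[F\tilde F\hat L^h_{T'}],\qquad \hat L^h_r:=L^h_r\tilde L^h_r/L^h_s\quad(r\ge s).\tag{2.8}
$$
Also $\mathbb EL^h_r=\mathbb E\hat L_r^h=1$.

We check that these identities may be differentiated in $h$. The function $(x,c)\mapsto\varsigma(x)\chi(c/\varsigma(x))$ is smooth and globally Lipschitz, and its higher derivatives grow at most exponentially in $x$. So the solution is smooth in $h$ (see [12, Section V.7]). Its derivatives solve linear equations with bounded coefficients. By induction and Lemma 4.1, the source terms of these equations have moments of all orders.

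Moreover, $|\psi(\xi-y)-\psi(\xi)|\le C|y|$, and $U^h$ has all exponential moments by the same lemma. For fixed $\delta$ and $\mathbf t$, the derivatives of $L^h$ and $\hat L^h$ up to order six are therefore bounded in $L^2$, locally uniformly in $h$. Uniform integrability justifies differentiation under the expectation.

From now on, $\partial^k$ denotes differentiation in $h$ at $h=0$, with $1\le|k|\le6$, and $\partial_1=\partial/\partial h_1$. At $h=0$ the processes $U,R,c,\beta,\ell$ vanish. In particular, the cutoff $\chi$ has no effect on these derivatives.

*Step 2. Derivatives of the controlled flow.* Without the cutoff, the choice of $c^h$ gives
$$dR^h=-\delta^{-1}R^h\,dr+(\varsigma(X^h)-\varsigma(X))\,dW,\qquad R^h_t=0.$$
Consequently,
$$
\partial^kR_r=\int_t^re^{-(r-r')/\delta}\,\partial^k[\varsigma(X^h_{r'})]\,dW_{r'},\qquad
\partial^kQ_r=\partial^kh_2+\int_t^r\partial^k[\Gamma(V^h_{r'},Q^h_{r'})]\,dr'.\tag{2.9}
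$$
Recall that $V^h=V+h_1\lambda+R^h$. Both differentiated coefficients in (2.9) are bounded by $C(|\partial^kR|+|\partial^kQ|)$ plus a polynomial in the absolute values of lower derivatives.

We argue by induction on $|k|$, bounding the exponential by one. The Burkholder–Davis–Gundy inequality and Grönwall's lemma give $\|\partial^kR_r\|_p+\|\partial^kQ_r\|_p\le C_p$ for all $p\ge2$. Inserting this bound in (2.9), and now keeping the exponential, gives
$$
\|\partial^kR_r\|_p\le C_p\sqrt\delta .\tag{2.10}
$$

The derivative $\partial_1R$ is smaller. Since $\partial_1h_2=0$ and $\int\lambda\le\delta$, equation (2.9), bound (2.10) and Grönwall's lemma give $\|\partial_1Q_r\|_p\le C_p\sqrt\delta$. Hence $\|\partial_1X_r\|_p\le\lambda_r+C_p\sqrt\delta$. A further use of (2.9) yields
$$
\|\partial_1R_r\|_p\le C_p\,w_1(r),\qquad w_1(r)^2:=\delta e^{-2(r-t)/\delta}+\delta^2.\tag{2.11}
$$

*Step 3. Derivatives of the density.* In this step and the next, $O(a)$ denotes a variable whose $L^p$ norm is at most $C_pe^{C_p|x|}a$ for every $p$. Put $w(r)=\mathbf 1_{\{r\le t+\delta\}}+\sqrt\delta$. By Step 2 and Lemma 4.1,
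$$\partial^kU_r=O(w(r)),\qquad \partial^k\beta_r=O(w(r)/\delta).$$
For $r>t+\delta$, bound (2.11) also gives
$$\partial_1U_r=O(w_1(r)),\qquad \partial_1\beta_r=O(w_1(r)/\delta).$$
Because $\mathbf t$ is $\delta$-sparse,
$$
\frac1{\delta^2}\int_t^{T'}w^2+\sum_{t_i>t}w(t_i)^2\le\frac C\delta,\qquad
\frac1{\delta^2}\int_t^{T'}w_1^2+\sum_{t_i>t}w_1(t_i)^2\le C.\tag{2.12}
$$

Differentiate (2.6) on any time interval. The derivative $\partial^k\ell$ contains the martingale term
$$
-\int\partial^k\beta\,dW-\sum_i\psi'(\xi_i)\,\partial^kU_{t_i}.
$$
This term is $O(\delta^{-1/2})$ by Burkholder's inequality and (2.12). The remaining terms occur only when $|k|\ge2$. They are integrals of products of two derivatives of $\beta$, or sums of bounded multiples of products of at least two derivatives of $U$. By (2.12), they are $O(\delta^{-1})$. In all cases $\partial^k\ell=O(\delta^{-|k|/2})$, and the chain rule gives
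$$
\partial^kL_r=O(\delta^{-|k|/2}),\qquad\partial^k\hat L_r=O(\delta^{-|k|/2}).\tag{2.13}
$$
Together with (2.7) and (2.8), this proves (2.4).

Now consider $\ell^+=\ell_{t+\delta,T'}$. The second bound in (2.12) shows that $\partial_1\ell^+=O(1)$. It also shows that the non-martingale part of $\partial_1^2\ell^+$, namely
$$-\int(\partial_1\beta)^2\,dr+\sum_i\psi''(\xi_i)(\partial_1U_{t_i})^2,$$
is $O(1)$. So $\partial_1^2\ell^+=O(\delta^{-1/2})$. For $j\ge3$ we already know that $\partial_1^j\ell^+=O(\delta^{-1})$.

Thus $\partial_1^j\ell^+=O(\delta^{-(j-1)/2})$ for $1\le j\le6$, and the same bound holds for $\partial_1^je^{\ell^+}$. By Leibniz's rule and (2.13),
$$
\partial_1^j(L_{T'}-L_{t+\delta})=O(\delta^{-(j-1)/2}),\qquad
\partial_1^j(\hat L_{T'}-\hat L_{t+\delta})=O(\delta^{-(j-1)/2}).\tag{2.14}
$$

*Step 4. Centering.* Let $\mathsf G=\mathbb E[F\mid\mathcal F_{t+\delta}]=G_{t+\delta}(\Xi_{t+\delta})$. Then $\|\mathsf G-G_t\|_2=\sqrt{D_t}$. Since $\mathbb E\,\partial_1^jL_{t+\delta}=0$, identities (2.7) and (2.14) give
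$$
\partial_v^jG_t=\mathbb E\big[(\mathsf G-G_t)\,\partial_1^jL_{t+\delta}\big]+O(\delta^{-(j-1)/2}).
$$
The Cauchy–Schwarz inequality and (2.13) prove (2.5) for $G_t$.

Since $s\le t+\delta$, the two copies evolve independently after time $t+\delta$. The same argument applied to (2.8) gives
$$
\partial_v^jH_{t,s}=\mathbb E\big[(\mathsf G\tilde{\mathsf G}-G_t^2)\,\partial_1^j\hat L_{t+\delta}\big]+O(\delta^{-(j-1)/2}).
$$
The quantities $\mathsf G,\tilde{\mathsf G},G_t$ lie in $[0,1]$, so $\|\mathsf G\tilde{\mathsf G}-G_t^2\|_2\le2\sqrt{D_t}$. This proves (2.5) for $H_{t,s}$. $\square$

### 2.3 Comparison of the generators

Let $A^N$ and $\bar A$ be the generators of $(V,Q)$ in the two models. The leakage terms cancel in their difference, which is
$$
(A^N-\bar A)\Psi=f_1(x)\Big\{N\int\Big[\Psi\Big(v+\frac u{\sqrt N},q-\frac xN\Big)-\Psi(v,q)\Big]d\nu(u)+x\,\partial_q\Psi-\frac{\sigma^2}2\partial_v^2\Psi\Big\}.
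$$

**Lemma 2.4.** *Suppose that $\varepsilon\le1$. For $\Psi$ as in Proposition 2.3,*
$$
|(A^N-\bar A)\Psi|\le C\varepsilon\,e^{C|x|}\Big(1+\sqrt{D_t/\delta}\Big).
$$

*Proof.* The hypothesis implies $N\ge\delta^{-3/2}$, and hence $N\delta\ge1$. Expand the increment of $\Psi$ to order five. After integration and multiplication by $N$, the coefficient of $\partial_v^j\partial_q^l\Psi$ is
$$\frac{m_j(-x)^l}{j!\,l!}\,N^{1-j/2-l}.$$
The terms with $j=1$ vanish. Those with $(j,l)=(0,1)$ and $(2,0)$ cancel against the last two terms in the braces. We bound the others, omitting the factor $Ce^{C|x|}$.

For $l=0$ and $j=3,4,5$, bound (2.5) gives $1+\sqrt{D_t/\delta}$ times, respectively,
$$|m_3|N^{-1/2}\delta^{-1},\qquad N^{-1}\delta^{-3/2},\qquad N^{-3/2}\delta^{-2}.$$
Each of these is at most $\varepsilon$.

The remaining terms with $l\ge1$ satisfy $j+2l\ge4$. By (2.4) they are bounded by
$$
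N(N\delta)^{-(j+2l)/2}\delta^{l/2}\le N^{-1}\delta^{-3/2}\le\varepsilon .
$$
Finally, (2.4) and the exponential moments of $\nu$ bound the Taylor remainder by $N^{-2}\delta^{-3}\le\varepsilon^2\le\varepsilon$. $\square$

### 2.4 End of the proof of Theorem 1.2

It remains to prove Proposition 2.2, and we may assume that $\varepsilon\le1$.

Let $\Psi$ be a bounded smooth function of the state at time $s$, with bounded derivatives. By the regularity of the coefficients of (2.3), $\bar P_{t,s}\Psi$ has the same properties. Between sampling times it solves the backward equation for $\bar A$. At a sampling time, both models make the same transition, which appends noisy values of $v$. Itô's formula therefore gives the Trotter–Kato identity
$$
\mathbb E\Psi(\Xi^N_s)-\mathbb E\bar P_{r,s}\Psi(\Xi^N_r)=\int_r^s\mathbb E\big[(A^N-\bar A)\bar P_{t,s}\Psi(\Xi_t^N)\big]dt.\tag{2.15}
$$

Define the energy
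$$
\mathcal E=\frac1\delta\int_0^T\mathbb ED_t(\Xi^N_t)\,dt\le\frac T\delta.
$$
With the constant $C$ of Lemma 2.4, define also
$$
e(t)=\mathbf 1_{\{t<T\}}\,\mathbb E\Big[e^{C|X^N_t|}\Big(1+\sqrt{D_t(\Xi^N_t)/\delta}\Big)\Big].
$$
By Lemma 4.1 and the Cauchy–Schwarz inequality, $\int_0^\infty e(t)\,dt\le C(1+\sqrt{\mathcal E})$.

Put $I(r)=\mathbb E[G_r(\Xi_r^N)^2]\in[0,1]$. Apply (2.15) with $s=r+\delta$ and $\Psi=G_s^2$. For $t\ge T$ the integrand vanishes, because $H_{t,s}=F^2$ does not depend on $(v,q)$. For $t<T$ we use Lemma 2.4. This gives
$$
\mathbb ED_r(\Xi^N_r)\le I(r+\delta)-I(r)+C\varepsilon\int_r^{r+\delta}e(t)\,dt .
$$
Integrate over $r\in[0,T]$ and divide by $\delta$. The terms in $I$ telescope and contribute at most one, so
$$
\mathcal E\le1+C\varepsilon\big(1+\sqrt{\mathcal E}\big).
$$
Since $\mathcal E$ is finite and $\varepsilon\le1$, it follows that $\mathcal E\le C$.

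Finally, apply (2.15) with $r=0$, $s=T$ and $\Psi=F$. By Lemma 2.4,
$$
|\mathbb EF(Z^N)-\mathbb EF(\bar Z)|\le C\varepsilon\int_0^Te(t)\,dt\le C\varepsilon .
$$
Taking the supremum over $F$ proves Proposition 2.2, and with it Theorem 1.2. $\square$

## 3 Proof of Theorem 1.3

Part 1 follows from Theorem 1.2. For the other assertions, note that $d_T(N,K)$ is nondecreasing in $K$. It will therefore suffice to study $K=\lfloor AK_N^*\rfloor$, with $A>0$ fixed and $N\to\infty$. We define a statistic in Section 3.1, expand its conditional mean in Section 3.2, and conclude in Section 3.3.

### 3.1 A statistic of the pooled spike train

Let $\gamma=3$ if $m_3\ne0$, and $\gamma=4$ otherwise. Put $\delta=K^{-1/2}$. In both cases,
$$
N^{-1}\le C_A\,\delta^{3/2},\qquad \delta^{-1/2}\,m_\gamma(N\delta)^{1-\gamma/2}\longrightarrow\eta:=m_\gamma A^{(\gamma-1)/4}\ne0.\tag{3.1}
$$

Define $\phi:[0,4]\to\mathbb R^2$ by
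$$\phi_1=\mathbf 1_{(1,2]}-\mathbf 1_{(0,1]},\qquad \phi_2=\mathbf 1_{(3,4]}-\mathbf 1_{(2,3]},$$
and let $\Phi(\tau)=\int_\tau^4\phi$. The coordinates of $\Phi$ are tent functions of height one, supported on $[0,2]$ and $[2,4]$.

Let $S=\sum_{i\le K}S^i$ be the pooled train. Put
$$
B(t)=\sqrt\delta\int_t^{t+4\delta}\phi\Big(\frac{s-t}\delta\Big)dS_s,\qquad
g(b_1,b_2)=\begin{cases}b_1^3&\text{if }\gamma=3,\\ b_1^4-3b_1^2b_2^2&\text{if }\gamma=4.\end{cases}
$$
Our statistic is
$$
\mathcal T=\sqrt\delta\sum_{0\le l<\lfloor T/(4\delta)\rfloor}g\big(B(4l\delta)\big).
$$

### 3.2 Expansion on one block

Write $\langle\varphi\rangle=K^{-1}\sum_i\varphi(y_i)$. An *observable* is a polynomial in finitely many quantities $\varphi(x)$ and $\langle\varphi\rangle$, where each $\varphi$ is smooth and has derivatives of polynomial growth. The polynomial and the functions $\varphi$ must not depend on $N$ or $K$.

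We write $\Upsilon_t$ for the value of an observable $\Upsilon$ along the process. By Lemma 4.1, its moments are bounded uniformly in $N$, $K$ and $t\le T$. The derivation $\mathcal D=\partial_x+\sum_i\partial_{y_i}$ maps observables to observables. We shall use
$$
\mu=\langle f_2\rangle,\qquad\kappa=\mathcal D\mu=\langle f_2'\rangle,\qquad a=\sigma^2f_1(x)\kappa^2,
$$
$$
b=-\alpha_2\langle yf_2'\rangle+\tfrac{\sigma^2}2f_1(x)\langle f_2''\rangle+\big\langle f_2\,(f_2(0)-f_2)\big\rangle .
$$

In this section, $O(\cdot)$ and $o(\cdot)$ hold in every $L^p$, uniformly in the time variables, as $N\to\infty$ with $A$ fixed. Bounds on jump sizes may carry an additional polynomial factor in the weight $|u|$. We write $\mathbb E_t$ for conditional expectation given the past of both layers at time $t$. We put $\iota=1$ in the model (1.1) and $\iota=0$ in the limit model.

**Lemma 3.1.** *There are observables $\Pi$ and $\Pi'$, independent of $A$ and common to both models, such that for $t\le T-4\delta$,*
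$$
\mathbb E_t\,g(B(t))=\sqrt\delta\Big(\Pi_t+\frac{2\iota\eta}{\gamma+1}f_1(X_t)\kappa_t^\gamma+o(1)\Big),\qquad \mathbb E_t\big[g(B(t))^2\big]=\Pi'_t+o(1).
$$

*Proof.* We use the rescaled time $\tau=(s-t)/\delta\in[0,4]$. For an observable $\Upsilon$, put $\check\Upsilon_\tau=\delta^{-1/2}(\Upsilon_{t+\delta\tau}-\Upsilon_t)$. Since $S$ has intensity $K\mu$, $K\delta^2=1$ and $\Phi(0)=\Phi(4)=0$, integration by parts gives $B(t)=\mathsf B_4$, where
$$
\mathsf B_\tau=\sqrt\delta\int_t^{t+\delta\tau}\phi\Big(\frac{s-t}\delta\Big)(dS_s-K\mu_s\,ds)+\int_0^\tau\Phi\,d\check\mu .
$$

*Step 1. Local characteristics.* For a vector semimartingale $\zeta$ and a multi-index $k\neq0$, define the *rate* $c_k$ as follows. If $|k|=1$, it is the drift of the corresponding coordinate. If $|k|\ge2$, it is the density of the compensator of $\sum(\Delta\zeta)^k$, to which we add the density of the continuous covariation when $|k|=2$. By Itô's formula, the drift of a polynomial $P(\zeta)$ is
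$$
\sum_{k\ne0}\frac{c_k}{k!}\,\partial^kP(\zeta).\tag{3.2}
$$

In the time $\tau$, Taylor's formula gives the following description.

- Second-layer spikes occur at total rate $\mu/\delta$. At such a spike, $\Delta\check\Upsilon=O(\delta^{3/2})$ and $\Delta\mathsf B=\sqrt\delta\,\phi+O(\delta^{3/2})$.
- If $\iota=1$, first-layer spikes occur at rate $N\delta f_1(X)$. At a spike of weight $u$,
$$\Delta\check\Upsilon=(N\delta)^{-1/2}\big(u\,\mathcal D\Upsilon+O(N^{-1/2})\big),\qquad\Delta\mathsf B=\Phi\,\Delta\check\mu.$$
- If $\iota=0$, these first-layer jumps are replaced by a Brownian part. Its coefficient is $\varsigma(X)\mathcal D\Upsilon$ for $\check\Upsilon$ and $\varsigma(X)\kappa\Phi$ for $\mathsf B$.
- Because $\nu$ is centered, the drift of $\check\Upsilon$ is $O(\sqrt\delta)$. The drift of $\mathsf B$ is $\sqrt\delta\,\Phi\,(b+o(1))$.

All rates are $O(1)$. Burkholder's inequality for jump martingales therefore gives $\mathsf B_\tau=O(1)$ and $\check\Upsilon_\tau=O(1)$. In particular, an observable varies by $O(\sqrt\delta)$ on a block, and the local martingales below are true martingales.

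*Step 2. Moments to leading order.* Let $\zeta=(\mathsf B,\check\mu,\check a)\in\mathbb R^4$. Since $N\delta\to\infty$, its rates of order other than two are $o(1)$. Its rates of order two form the matrix
$$
\mu_t\,\mathbf e\mathbf e^\top+\sigma^2f_1(X_t)\,\mathbf f\mathbf f^\top+o(1),\qquad \mathbf e=(\phi,0,0),\quad\mathbf f=\big(\kappa_t\Phi,\kappa_t,(\mathcal Da)_t\big).
$$
Apply (3.2) and induct on the degree. Up to $o(1)$, the conditional moments of $\zeta_\tau$ are then those of a centered Gaussian process with this covariance rate.

These Gaussian moments are polynomials in $\mu_t$, $f_1(X_t)$, $\kappa_t$ and $(\mathcal Da)_t$. Their coefficients are bounded functions of $\tau$ that depend neither on $A$ nor on the model. This proves the second assertion of the lemma.

*Step 3. The correction of order $\sqrt\delta$.* By (3.1), $N^{-1/2}=o(\sqrt\delta)$ and $(N\delta)^{-3/2}=o(\sqrt\delta)$. If $\gamma=3$, we also have $(N\delta)^{-1}=o(\sqrt\delta)$. Step 1 thus shows that, for the process $\mathsf B$, the operator in (3.2) equals
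$$
\frac\mu2(\phi\cdot\nabla)^2+\frac a2(\Phi\cdot\nabla)^2+\sqrt\delta\Big[b\,\Phi\cdot\nabla+\frac\mu6(\phi\cdot\nabla)^3+\frac{\iota\eta f_1(X)\kappa^\gamma}{\gamma!}(\Phi\cdot\nabla)^\gamma\Big],\tag{3.3}
$$
up to coefficients that are $o(\sqrt\delta)$. Here the observables are evaluated at time $t+\delta\tau$.

Let $g_\tau$ be the convolution of $g$ with the centered Gaussian law of covariance
$$
\mu_t\int_\tau^4\phi\phi^\top+a_t\int_\tau^4\Phi\Phi^\top .
$$
Then $g_4=g$. At $\tau=0$ this covariance is a multiple of the identity, so $g_0(0)=0$.

Apply Itô's formula to $g_\tau(\mathsf B_\tau)$. The derivative in $\tau$ cancels the first two terms of (3.3) with their coefficients frozen at time $t$. What remains is
$$
\begin{aligned}
\delta^{-1/2}\,\mathbb E_t\,g(\mathsf B_4)={}&\int_0^4\mathbb E_t\Big[\Big(b_t\,\Phi\cdot\nabla+\frac{\check\mu_\tau}2(\phi\cdot\nabla)^2+\frac{\check a_\tau}2(\Phi\cdot\nabla)^2+\frac{\mu_t}6(\phi\cdot\nabla)^3\Big)g_\tau(\mathsf B_\tau)\Big]d\tau\\
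&+\iota\eta f_1(X_t)\kappa_t^\gamma\int_0^4\frac{(\Phi\cdot\nabla)^\gamma g_\tau}{\gamma!}\,d\tau+o(1).
\end{aligned}
$$
By Step 2, the first integral equals $\Pi_t+o(1)$ for an observable $\Pi$ with the required properties.

For the second integral, $g$ is homogeneous of degree $\gamma$ and $g_\tau-g$ has lower degree. The integrand is therefore $g(\Phi)$, which equals $\Phi_1^\gamma$ because $\Phi_1\Phi_2=0$. Its integral is $2/(\gamma+1)$. $\square$

### 3.3 End of the proof of Theorem 1.3

Subtract from each term of $\mathcal T$ its conditional expectation at the start of its block. Lemma 3.1 gives
$$
\mathcal T=\mathcal M+\delta\sum_l\Pi_{4l\delta}+\iota\eta\,\Theta+o(1),\qquad
\Theta=\frac{2\delta}{\gamma+1}\sum_lf_1(X_{4l\delta})\,\kappa_{4l\delta}^\gamma .\tag{3.4}
$$
Here $\mathcal M$ is a sum of martingale differences, and $\mathbb E\mathcal M^2\le\delta\sum_l\mathbb E\Pi'_{4l\delta}+o(1)$. Hence, in both models,
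$$
\limsup_{N\to\infty}\mathbb E\big[(\mathcal T-\iota\eta\Theta)^2\big]\le C_0,\tag{3.5}
$$
where $C_0$ does not depend on $A$.

We next show that $\Theta$ stays away from zero. On the event $\{\sup_{t\le T}(|X_t|+|V_t|)\le R\}$, all second-layer potentials are bounded by $|y_0|+2R$, by (2.1). Since $f_1>0$ and $f_2'>0$, we have $\Theta\ge c_R>0$ on this event for large $N$, with $c_R$ independent of $A$. These suprema are tight by Lemma 4.2. Therefore
$$
\lim_{c\downarrow0}\ \sup_{A>0}\ \limsup_{N\to\infty}\mathbb P(\Theta^N\le c)=0.\tag{3.6}
$$

*Proof of part 2.* By (3.4) and Lemma 4.2,
$$\mathbb E\mathcal T^N-\mathbb E\bar{\mathcal T}=\eta\,\mathbb E\Theta^N+o(1).$$
This stays away from zero by (3.6). On the other hand, the Cauchy–Schwarz inequality gives
$$
\big|\mathbb E\mathcal T^N-\mathbb E\bar{\mathcal T}\big|^2\le2\,d_T(N,K)\,\big(\mathbb E[(\mathcal T^N)^2]+\mathbb E[\bar{\mathcal T}^2]\big).
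$$
For fixed $A$, the second moments are bounded by (3.5) and the moment bounds on observables. Thus $\liminf_Nd_T(N,\lfloor AK_N^*\rfloor)>0$ for every $A>0$.

Monotonicity in $K$ proves part 2. Applied along subsequences, the same bound proves the final assertion of the theorem.

*Proof of part 3.* Consider the event $\{|\mathcal T|>|\eta|^{1/2}\}$. Chebyshev's inequality and (3.5), used in each model, give
$$
\liminf_Nd_T(N,\lfloor AK_N^*\rfloor)\ge1-\frac{2C_0}{|\eta|}-\limsup_N\mathbb P\big(\Theta^N\le2|\eta|^{-1/2}\big).
$$
As $A\to\infty$ we have $|\eta|\to\infty$, so the right-hand side tends to one by (3.6). Monotonicity in $K$ concludes the proof. $\square$

## 4 Technical lemmas

The first lemma collects the moment bounds used above.

**Lemma 4.1.** *Under Assumptions 1.1, the following bounds hold in both models, uniformly in $N$ and $K$.*

1. *For every $c>0$, every deterministic starting point and $t\le T+1$,*
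$$\mathbb E\cosh(cX_t)\le C_c\cosh(cX_0),\qquad \mathbb E\cosh(cV_t)\le C_c\cosh(cV_0).$$
*In the limit model, this remains true if $dW$ is replaced by $dW+\beta\,dt$, where $\beta$ is adapted and bounded by a fixed constant.*
2. *For $V_0=0$, the variable $V^*=\sup_{t\le T}|V_t|$ has bounded moments of all orders, and $|Y^i_t|\le|y_0|+2V^*$ for all $i$ and $t\le T$.*

*Proof.* Since $\nu$ is centered and has all exponential moments, $\int e^{\pm cu/\sqrt N}d\nu\le1+C_c/N$. Hence
$$
\int\cosh\big(c(x+u/\sqrt N)\big)\,d\nu(u)\le(1+C_c/N)\cosh(cx).
$$
The contraction $x\mapsto(1-1/N)x$ and the drifts towards zero can only decrease $\cosh(cx)$. The functions $f_1$, $\varsigma$ and $\beta$ are bounded. In every case, the drift of $\cosh(cX_t)$ is therefore at most $C_c\cosh(cX_t)$, and likewise for $V$. Localization, Grönwall's lemma and Fatou's lemma prove part 1.

For part 2, $e^{\alpha_2t}V_t$ is a martingale with bounded predictable quadratic variation on $[0,T]$. For even $p$, the expected sum of the $p$-th powers of its jumps is at most $C_pN^{1-p/2}$. Burkholder's inequality gives the moment bounds. The last inequality follows from (2.1). $\square$

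The second lemma shows that the term $\Pi$ in (3.4) has asymptotically the same mean in both models.

**Lemma 4.2.** *Under Assumptions 1.1, the variables $\sup_{t\le T}(|X^N_t|+|V^N_t|)$ are tight. For every observable $\Upsilon$,*
$$\sup_{K\ge1}\ \sup_{t\le T}\big|\mathbb E\Upsilon^N_t-\mathbb E\bar\Upsilon_t\big|\longrightarrow0.$$

*Proof.* The drift of $(X^N,V^N)$ is the same function of the state as the drift of $(\bar X,\bar V)$. Their covariance rates differ only by $x^2f_1(x)/N$ in the first diagonal entry. The expected sum of the fourth powers of the jumps is $O(1/N)$. The limit equation has Lipschitz coefficients, so its martingale problem is well posed. The diffusion approximation theorem [8, Theorem 7.4.1] then gives convergence in law in the Skorokhod space. Tightness follows.

The limit is continuous, so we may realize the convergence almost surely and uniformly on $[0,T]$. Use the same measures $\pi^i$, independent of these paths, for all models. Almost surely, $\pi^i$ has finitely many atoms in $[0,T]\times[0,\|f_2\|_\infty]$, and none of them lies on the graph of $s\mapsto f_2(\bar Y^i_{s-})$.

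By (2.1) and induction over these atoms, neuron $i$ has the same spike times in both models for large $N$. Hence $Y^{N,i}\to\bar Y^i$ uniformly, almost surely. With Lemma 4.1, this gives
$$\sup_{t\le T}\|\varphi(Y^{N,i}_t)-\varphi(\bar Y^i_t)\|_p\to0$$
for every $p$ and every $\varphi$ occurring in $\Upsilon$. This norm does not depend on $i$ or $K$, and the same convergence holds for $X$. The inequalities of Minkowski and Hölder conclude the proof. $\square$

## References

[1] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130 (2006).

[2] V. Bally and Y. Qin. Total variation distance between a jump-equation and its Gaussian approximation. arXiv:2109.11208.

[3] J.-M. Bismut. *Large Deviations and the Malliavin Calculus.* Birkhäuser, 1984.

[4] A. Carpentier, C. Duval and E. Mariucci. Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Ann. Inst. Henri Poincaré Probab. Stat.* 57 (2021). arXiv:1810.02998.

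[5] X. Erny. Mean field system of a two-layer neural model in a diffusive regime. *Math. Neurosci. Appl.* 2 (2022), paper 3. arXiv:2106.05008.

[6] X. Erny, E. Löcherbach and D. Loukianova. Mean field limits for interacting Hawkes processes in a diffusive regime. *Bernoulli* 28 (2022).

[7] X. Erny, E. Löcherbach and D. Loukianova. Strong error bounds for the convergence to its mean field limit for systems of interacting neurons in a diffusive scaling. *Ann. Appl. Probab.* 33 (2023).

[8] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[9] A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5 (2001).

[10] J. Jacod, Y. Li, P. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119 (2009).

[11] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4 (1994).

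[12] P. Protter. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2004.

[13] M. Reiß. Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39 (2011).

[14] B. Staude, S. Rotter and S. Grün. CuBIC: cumulant based inference of higher-order correlations in massively parallel spike trains. *J. Comput. Neurosci.* 29 (2010).
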